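# Minimax Regret, up to Constants, of Centralized Spectrum Reuse on Any Interference Graph with at Least 2χ Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the multi-armed bandit model of temporal-spatial spectrum reuse introduced by Zhang, Tay, Li, Esseghir and Gaïti. In it, $M$ secondary users with a known interference graph share $N$ independent Bernoulli channels with unknown idle probabilities. Their main theorem gives a centralized policy with logarithmic regret, provided that a lower bound on the separation of these probabilities is known. We give a centralized policy that needs neither this bound nor the horizon, has logarithmic regret on every instance, and also has a worst-case guarantee. For every graph with chromatic number $\chi$, every $N\ge2\chi$ and every horizon $n\ge N$, this guarantee is optimal up to a universal constant: the minimax regret is $\Theta((W+\sqrt{TN})\sqrt n)$. Here $W$ and $T$ are explicit functions of the sizes of the largest $k$-colorable sets of users, and $W$ also depends on $N$. On a ring with $N=M$, the rate is $M\sqrt{n\log M}$, whereas general semi-bandit bounds give $M^{3/2}\sqrt n$. The policy solves NP-hard integer programs, but only rarely.**

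***Index Terms*—Cognitive radio, spectrum reuse, multi-armed bandit, minimax regret, graph coloring.**

## I. Introduction

In opportunistic spectrum access, secondary users (SUs) transmit on licensed channels that they sense to be idle. SUs that are far apart can use one channel at the same time. When the idle probabilities are unknown, such reuse slows down learning, because all the SUs on a channel observe the same state.

Zhang *et al.* [1] modeled this as a bandit problem on an interference graph. Their Theorem 1 states that a centralized $\epsilon$-greedy policy, which solves an integer program at exponentially spaced times, has regret of order $\log n$. The policy must be given a lower bound on the differences between idle probabilities. The constant in the theorem is unspecified, so it does not say how the cost of learning depends on the network.

General bandit theory gives more. For a fixed instance, the best coefficient of $\log n$ is known under regularity conditions [2], [3]. Conflict graphs with link-dependent rates are treated in [4]. Worst-case bounds follow by regarding the $MN$ user-channel pairs as the arms of a combinatorial semi-bandit. This gives $O(M\sqrt{Nn\log n})$ [5] and $O(M\sqrt{Nn})$ [6], and the latter rate can be combined with logarithmic regret when the optimal action is unique [7]. With a known horizon, the number of optimizations can be made doubly logarithmic in $n$ at the cost of logarithmic factors [8]. If the feasible channel loads form a polymatroid, rescaling [9] gives a leading term $\sqrt{\alpha_1MNn\log n}$, where $\alpha_1$ is the independence number. Bandits with shareable arms [10] limit sharing by capacities instead of a graph. To our knowledge, no earlier work determines the minimax regret for a general interference graph.

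Our contributions are as follows.

1) We propose the Scouting Channel Allocation (SCA) policy. On every known graph, its regret is $O((W+M+\sqrt{TN})\sqrt n)$ with a universal constant, where $W\le M\sqrt{\log(eN)}$ and $T\le M$ are defined in (1).
2) We prove a matching lower bound for each graph, whenever $N\ge2\chi$ and $n\ge N$. No logarithmic factor separates the two bounds.
3) We show that the same policy has $O(\log n)$ regret on every instance, without the separation assumption of [1]. If the optimal channel loads are unique, it optimizes at $O(\log n)$ instants in expectation.

Section II gives the model, Section III the policy and the results, and Section IV examples. Section V concludes, and the proofs are in the appendices.

## II. Problem Formulation

The $M$ SUs are the vertices of a graph $G$ with chromatic number $\chi$. In each slot, channel $j\in\{1,\dots,N\}$ is idle with probability $\mu_j\in[0,1]$, independently across channels and slots. Each SU senses at most one channel, without error, and may transmit on it if it is idle. As in the reward model of [1, eq. (1)], the transmission succeeds if no neighbor transmits on that channel. A policy may use $G$, $N$, all past observations and randomization.

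An *allocation* assigns some of the SUs to channels so that the *class* of SUs on each channel is an independent set. We denote an allocation by its *load vector* $x$, where $x_j$ is the size of the class on channel $j$. Channels outside $\operatorname{supp}x$ are *vacant*. Permuting the channels, or moving one SU to a vacant channel, gives another allocation.

For $\nu\ge0$, let
$$\text{(P0)}\qquad V(\nu)=\max_x\langle x,\nu\rangle,$$
and let $V_B(\nu)$ be the maximum over allocations supported in $B$. This is a form of the optimum cost chromatic partition problem [11]. The *gap* of $x$ is $\Delta(x)=V(\mu)-\langle x,\mu\rangle$, and $\Delta_{\min}$ is the smallest positive gap ($\infty$ if there is none). The regret $R(n,\psi)$ is $nV(\mu)$ minus the expected number of successful transmissions in $n$ slots. For a policy that plays allocations, it is the expected sum of their gaps.

Let $\alpha_k$ be the largest size of a $k$-colorable set of SUs, with $\alpha_0=0$. Its increments form the chromatic difference sequence [12]. Put $w_k=\sqrt{\log(eN/k)}$ and
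$$W=\sum_{k=1}^N(\alpha_k-\alpha_{k-1})w_k,\qquad T=\max_{k\ge1}\big(\alpha_k-\alpha_{\lfloor k/2\rfloor}\big),\qquad \Gamma=W+M+\sqrt{TN}.\tag{1}$$
The sequence $\alpha_k$ increases strictly until it reaches $M$ at $k=\chi$. Hence $\chi\le2T$, the maximum defining $T$ is attained at some $k\le\chi$, and $W\ge M$ if $N\ge\chi$.

The letters $c,C$ denote positive universal constants that may change between occurrences. We write $v_+=\max(v,0)$ and $\log_+v=(\log v)_+$.

## III. Scouting Channel Allocation Policy

The policy keeps most SUs on well-measured channels and explores with at most $75T$ single SUs, called *scouts*. It takes the scouts from a nearly optimal allocation that occupies as many channels as possible.

### A. Scouting

Let $y$ be an allocation, and let $A$ be a set of $K$ channels in its support, with one scout chosen on each. For a set $D$ of $K$ channels, define $y[D]$ by sending to each channel of $D\setminus\operatorname{supp}y$ a different scout from $A\setminus D$. This is an allocation, and it senses all of $D$.

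**Algorithm 1** Scouting, with input $y$, length $t$ and parameter $\theta\ge1$

1. Set $K=\min\{|\operatorname{supp}y|,75T\}$. Choose any $A$ and scouts as above.
2. Set $\epsilon=\theta\sqrt{N/(Tt)}$. Draw independent $\epsilon_1,\dots,\epsilon_N$ with $\mathbb P(\epsilon_j\le v\epsilon)=v^3$ for $0\le v\le1$.
3. In slots $\tau=1,\dots,t$, let $D_\tau$ be the $K$ channels with the largest indices $U_j$, defined below. Play $y[D_\tau]$ and record the states of the channels in $D_\tau$.
4. Return $D_\tau$ for an independent, uniformly random $\tau$.

Each run starts without records. A channel with no record has index $U_j=1-\epsilon_j$. Otherwise,
$$U_j=\hat\mu_{j,s}+\sqrt{\frac{\log_+(1/(\epsilon_j^2s))}{s}}-\epsilon_j,$$
where $s$ is the largest power of two not exceeding its number of records, and $\hat\mu_{j,s}$ is the mean of its first $s$ records. This is the MOSS index [13] with a random accuracy and a downward shift. Returning the choice of a random slot is a standard device [14].

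### B. Fixed horizon

For a horizon $h\ge2$, define
$$\rho_k=h^{(3/4)^k},\qquad t_k=\lceil h/\rho_k\rceil,\qquad \theta_k=\rho_k^{1/24},\qquad \eta_k=2\Gamma\rho_k^{5/8}/\sqrt h .$$
Let $\ell$ be the first $k\ge1$ with $\rho_k\le2$. Grids of this kind come from batched bandits [15].

**Algorithm 2** Allocation with horizon $h$

Start with $B_0=\{1,\dots,N\}$ and $\nu_0=0$. In stage $k=1,\dots,\ell$:

1. Find an allocation $z_k$ attaining $V_{B_{k-1}}(\nu_{k-1})$. Call $x$ a *candidate* if it is supported in $B_{k-1}$ and $\langle x,\nu_{k-1}\rangle\ge\langle z_k,\nu_{k-1}\rangle-\eta_{k-1}$. Find a candidate $y_k$ with the largest support.
2. Run Algorithm 1 with input $(y_k,t_k,\theta_k)$ 24 times, obtaining $D^1,\dots,D^{24}$. Set $B_k=\operatorname{supp}z_k\cup D^1\cup\dots\cup D^{24}$.
3. Play each of $z_k,y_k[D^1],\dots,y_k[D^{24}]$ for a block of $t_k$ slots. For $j\in B_k$, let $\nu_{k,j}$ be the sample mean from the first of these blocks that senses $j$.

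Algorithm 2 lasts between $h$ and $Ch$ slots.

### C. Unknown horizon

The full policy doubles the horizon, and starts each period with a short screening step based on confidence bounds, as in [5]. Like [8], it keeps one representative allocation for each surviving channel.

Screening uses an archive that persists across periods. The archive holds $s_j$ samples of channel $j$, initially none, with mean $\hat\mu_j$.

**Algorithm 3** The policy $\psi^{\rm SCA}$

Run one period for each $h=2,4,8,\dots$. If $h<N^2$, the period consists of Algorithm 2 with horizon $h$. Otherwise:

1. Set $d=\lfloor\sqrt h/N\rfloor$, $b(s)=\sqrt{2\log h/s}$ and $\beta=2Mb(d)$. Maintain $\bar\mu_j=\min\{1,\hat\mu_j+b(s_j)\}$, with $\bar\mu_j=1$ if $s_j=0$. Call $z$ *plausible* if $\langle z,\bar\mu\rangle\ge V(\bar\mu)-\beta$.
2. While some plausible $z$ uses a channel with fewer than $d$ archived samples, take $j\in\operatorname{supp}z$ with the least $s_j$. Play $z$ for $\max\{1,s_j\}$ slots and archive the observations of $j$ only.
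3. If just one load vector is plausible, play it for $h$ slots and end the period.
4. Otherwise, let $\mathcal L$ be the set of channels used by plausible allocations. For each $j\in\mathcal L$, fix a plausible $z^j$ that uses $j$. Run Algorithm 2 on the channel set $\mathcal L$ with horizon $h$, with one change. Whenever it requests an allocation $y$ with $V(\bar\mu)-\langle y,\bar\mu\rangle>3N\beta$, play instead $z^j$ once for each $j\in\operatorname{supp}y$, and pass it the observed state of each such $j$.

The numbers $\alpha_k$ are computed in advance. An *optimization instant* is a time at which the processor searches over allocations. Each needs $O(N)$ integer programs.

### D. Regret bounds

We first give a lower bound for all policies. It is proved in Appendix A.

*Proposition 1:* For every graph $G$, $N\ge2\chi$, $n\ge N$ and policy $\psi$,
$$\sup_\mu R(n,\psi)\ge c\,(W+\sqrt{TN})\sqrt n .$$

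The main step toward the upper bound is proved in Appendix B.

*Proposition 2:* For all $G$, $N$, $\mu$ and $h\ge2$, the expected sum of the gaps over a complete run of Algorithm 2 is at most $C\Gamma\sqrt h$.

Appendix C deduces our main result.

*Theorem 1:* For all $G$, $N$ and $\mu\in[0,1]^N$, the following hold.

(i) $R(n,\psi^{\rm SCA})\le C\,(W+M+\sqrt{TN})\sqrt n$ for all $n\ge1$.

(ii) $R(n,\psi^{\rm SCA})\le CM^2N\log(2n)/\Delta_{\min}+C'$, where $C'$ depends on the instance but not on $n$.

(iii) For a fixed instance, there are $O(\log n\log\log n)$ optimization instants up to slot $n$. If the optimal load vector is unique, their expected number is $O(\log n)$.

Since $W\ge M$ when $N\ge\chi$, Proposition 1 and Theorem 1(i) match.

*Corollary 1:* For every graph $G$, $N\ge2\chi$ and $n\ge N$,
$$\inf_\psi\sup_\mu R(n,\psi)=\Theta\big((W+\sqrt{TN})\sqrt n\big),$$
with universal constants.

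Some condition on $N$ is necessary. On a complete graph with $N\le M$, placing one SU on every channel has zero regret.

## IV. Examples

We assume $N\ge2\chi$ and $n\ge N$ throughout this section.

*Complete graphs.* Here $T=\lceil M/2\rceil$ and $W\le\sum_{k\le M}\sqrt{N/k}\le2\sqrt{MN}$. We recover the familiar multiple-play rate $\sqrt{MNn}$.

*Bounded chromatic number.* This case covers edgeless graphs, planar graphs, and the rings and grids simulated in [1]. Since $\alpha_1\ge M/\chi$, we have $T=\Theta(M)$ and $W=\Theta(M\sqrt{\log N})$. The minimax regret is $\Theta((M\sqrt{\log N}+\sqrt{MN})\sqrt n)$. It is smaller than $M\sqrt{Nn}$ by a factor of order $\sqrt{\min\{M,N/\log N\}}$.

*Clusters of unequal sizes.* Let $G$ consist of disjoint cliques of sizes $\lfloor\chi/i\rfloor$, $i=1,\dots,\chi$, with $\chi\ge2$. Then $\alpha_k-\alpha_{k-1}=\lfloor\chi/k\rfloor$, so $T=\chi$ and $M=\Theta(\chi\log\chi)$. For $N\ge M^2$, the minimax regret is $\Theta(\sqrt{MNn/\log M})$. This is of smaller order than for both the complete graph and the edgeless graph on $M$ SUs.

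## V. Conclusion

We have determined the minimax regret of centralized spectrum reuse, up to a universal constant, for every known graph when $N\ge2\chi$ and $n\ge N$. One policy attains it and also has logarithmic regret on every instance.

The constants in our proof are very large, and we do not claim that the coefficient of $\log n$ is optimal. Like the centralized policy of [1], ours solves NP-hard problems. Unlike it, ours also collects observations and directs SUs between optimization instants. The exact rate for $N<2\chi$ remains open.

## Appendix A: Proof of Proposition 1

The following lemma is also used in Appendix B.

*Lemma 1:* If $\mathbb P(|\xi_j|>v)\le2e^{-2tv^2}$ for all $j$ and $v>0$, then $\mathbb E\,V(|\xi|)^8\le CW^8/t^4$. In particular, $\mathbb E\,V(|\xi|)\le CW/\sqrt t$.

*Proof:* Any $k$ channels carry at most $\alpha_k$ SUs, so summation by parts gives $V(w)\le W$. Let $\Phi=N^{-1}\sum_je^{t\xi_j^2}$. Then $\Phi\ge1$, and integrating the tail bound gives $\mathbb E\Phi\le3$. The $k$-th largest $t\xi_j^2$ is at most $\log(N\Phi/k)\le w_k^2(1+\log\Phi)$. Since $V$ is symmetric, monotone and homogeneous,
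$$V(|\xi|)^8\le W^8t^{-4}(1+\log\Phi)^4\le CW^8t^{-4}\Phi.\qquad∎$$

### A. The term $W\sqrt n$

Let $a\ge64n$ be an integer. Draw the $\mu_j$ independently from $\mathrm{Beta}(a+1,a+1)$, and put $\xi_j=\mu_j-1/2$. This Beta law is that of the median of $2a+1$ uniform variables, so Hoeffding's inequality gives $\mathbb P(|\xi_j|>v)\le2e^{-2av^2}$.

The density of $\xi_j$ is proportional to $(1-4v^2)^a$. This function has integral at most $a^{-1/2}$, and is at least $e^{-5av^2}$ for $|v|\le1/4$. Integrating over $[v,v+a^{-1/2}]$ gives
$$p(v):=\mathbb P(\xi_j>v)\ge e^{-10av^2-10}\qquad(0\le v\le1/8).$$
For $2\le b\le N$, it follows that
$$\mathbb E\max_{j\le b}\xi_j=\int_0^\infty\big[1-(1-p(v))^b-p(v)^b\big]dv\ge c\sqrt{\log b/a}.\tag{2}$$
Indeed, the integrand increases with $p\in[0,1/2]$ and is at least $e^{-10}/2$ at $p=e^{-10}/b$. Moreover, $p(v)\ge e^{-10}/b$ for $v\le\sqrt{\log b/(10a)}$.

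We bound $\mathbb EV(\mu)$ from below with two allocations, each serving all SUs.

For the first, give each class of a $\chi$-coloring its own pair of channels, and put it on the better one. By (2), $\mathbb EV(\mu)\ge M/2+cM/\sqrt a$.

For the second, repeatedly remove a maximum independent set from $G$, and let $x_1,x_2,\dots$ be the sizes. We use the greedy covering argument [16]. For all $i$ and $k$ we have $x_{i+1}\ge(\alpha_k-\sum_{j\le i}x_j)/k$, so $\sum_{j\le k}x_j\ge(1-1/e)\alpha_k$. Since $w_k\le2$ for $k>N/16$, summation by parts gives
$$\sum_{k\le N/16}x_kw_k\ge(1-1/e)W-2M.$$
Give each class $k\le N/16$ its own block of $b_k=\lfloor\sqrt{N/k}\rfloor$ channels, and put it on the best one. Here $\log b_k\ge w_k^2/8$ and $\sum_kb_k\le N/2$. Color the other SUs with $\chi$ fixed channels outside the blocks. By (2), this allocation has expected reward at least $M/2+c\sum_{k\le N/16}x_kw_k/\sqrt a$.

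The two allocations together yield
$$\mathbb EV(\mu)\ge M/2+cW/\sqrt a.\tag{3}$$

Now reveal to the policy all channel states in the first $t<n$ slots, and let $\hat\mu$ be the vector of sample means. The posterior mean of $\xi_j$ is $0$ if $t=0$. Otherwise it is $\bar\xi_j=t(\hat\mu_j-1/2)/(2a+2+t)$, so
$$|\bar\xi_j|\le(t/a)\big(|\hat\mu_j-\mu_j|+|\xi_j|\big).$$
By Lemma 1 and the subadditivity of $V$, the expected reward in slot $t+1$ is at most $M/2+\mathbb EV(|\bar\xi|)\le M/2+CW\sqrt n/a$. Take $a$ to be a sufficiently large universal multiple of $n$. Comparison with (3) shows that each slot has average regret at least $cW/\sqrt n$.

### B. The term $\sqrt{TNn}$

If $N<17M$, then $\sqrt{TN}\le\sqrt{17}\,W$ and we are done. Assume $N\ge17M$. Choose $k\le M$ attaining $T$, and set $\epsilon=\frac14\sqrt{N/(Tn)}\le\frac14$.

Give $M$ channels mean $1/2$. Each of the other $N'=N-M$ channels is independently *good*, with mean $1/2+\epsilon$, with probability $8k/N'\le1/2$. Otherwise it is *bad*, with mean $1/2-\epsilon$. By Chebyshev's inequality, the number $k'$ of good channels satisfies $\mathbb P(k'<k)\le1/6$.

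We have $V(\mu)\ge M/2+\epsilon\alpha_{k'}$. A slot in which $g$ good and $b$ bad channels are sensed has expected reward at most $M/2+\epsilon\alpha_g-\epsilon b$. Its regret is therefore at least
$$\epsilon(\alpha_{k'}-\alpha_g)+\epsilon b,\tag{4}$$
and both terms are nonnegative.

Suppose that the average regret is at most $10^{-4}\epsilon Tn$. Let $n_j$ count the slots in which $j$ is sensed. Let $\mathbb E_j^0$ and $\mathbb E_j^1$ denote expectation given that $j$ is bad and good, respectively. By the second term of (4), the average of $\mathbb E_j^0n_j$ over the $N'$ channels is at most $4\cdot10^{-4}Tn/N$.

The divergence between the two Bernoulli laws is at most $22\epsilon^2$. The chain rule and Pinsker's inequality, used as in [17], give
$$\mathbb E_j^1n_j\le\mathbb E_j^0n_j+n\sqrt{11\epsilon^2\,\mathbb E_j^0n_j}.$$
By Jensen's inequality, the average of $\mathbb E_j^1n_j$ is at most $0.02n$.

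In a uniformly random slot we thus have $\mathbb Eg\le0.16k$, and so $\mathbb P(g>k/2)\le0.32$. With probability at least $1/2$, both $k'\ge k$ and $g\le\lfloor k/2\rfloor$ hold, and then (4) is at least $\epsilon T$. This contradicts our supposition. The average regret therefore exceeds $10^{-4}\epsilon Tn=c\sqrt{TNn}$. ∎

## Appendix B: Proof of Proposition 2

### A. Two coloring lemmas

Let $Q_1,Q_2,\dots$ list the color class of a largest 1-colorable set, then the two classes of a largest 2-colorable set, then the four classes of a largest 4-colorable set, and so on. Empty classes are allowed. This concatenation is borrowed from sum coloring [18]. Write $Q_{\le a}=Q_1\cup\dots\cup Q_a$.

*Lemma 2:* If a set $Y$ of SUs is $k$-colorable and $a\ge0$, then
$$|Y\setminus Q_{\le a}|\le T\log_2\Big(2+\frac{8k}{a+1}\Big).$$
Moreover, $Q_{\le a}$ contains all SUs if $a\ge8T$, and omits at most $T\log_2(32T/(a+1))$ SUs if $a<8T$.

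*Proof:* The set $Q_{\le a}$ contains a largest $b$-colorable set, where $b=0$ if $a=0$ and $4b>a+1$ otherwise. The union of that set with $Y$ is $(k+b)$-colorable, so $|Y\setminus Q_{\le a}|\le\alpha_{k+b}-\alpha_b$. Iterating $\alpha_{2i+1}\le\alpha_i+T$ bounds this by $T\lceil\log_2(1+k/(b+1))\rceil$, which proves the first claim.

If $a\ge8T$, then $b>2T\ge\chi$. If $a<8T$, apply the first claim to the set of all SUs with $k=2T$. ∎

Say that one ordered coloring of a set *dominates* another if, for every $j$, its first $j$ classes contain at least as many SUs.

*Lemma 3:* Every coloring of a set of SUs is dominated by one with fewer than $64T$ classes.

*Proof:* Let $r(j)$ count the SUs outside the first $j$ classes. Choose a dominating coloring that minimizes $\sum_jr(j)$. Its class sizes $x_j$ are nonincreasing. Suppose that it has at least $64T$ nonempty classes.

Put $f(j)=2T\log_2(64T/(j+1))$. Lemma 2 gives $r(0)\le f(0)$. Let $m\ge1$ be the largest integer with $r(m-1)\le f(m-1)$. Then $m\le64T$, and
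$$1\le x_m<f(m-1)-f(m)<3T/m.$$
Hence $m<3T$ and $\log_2(32T/m)>3$.

Keep the first $m-1$ classes. Color each remaining SU by the first $Q_i$ that contains it, and sort the new classes by decreasing size. Let $r'(a)$ count the SUs left after $a$ new classes. The sequence $r'$ is convex, satisfies $r'(0)=r(m-1)$, and obeys the bounds in the last sentence of Lemma 2.

For $a\ge8T$ we have $r'(a)=0$. For $m\le a<8T$,
$$r(m-1+a)>f(m-1+a)\ge2T\log_2(32T/a)\ge r'(a).$$
Also, since $r(m-1)\ge r(m)>f(m)$,
$$r(m-1)-mx_m>2T\log_2(32T/m)-3T>T\log_2(32T/m)\ge r'(m).$$
By convexity, $r'(a)<r(m-1)-ax_m\le r(m-1+a)$ for $1\le a\le m$. The new coloring thus dominates the chosen one and has a smaller sum, a contradiction. ∎

### B. One scouting run

Fix a run of Algorithm 1 and condition on everything before it. We may generate in advance $t$ independent samples of each channel, which are read in order as it is recorded. Let $Z_j$ be the maximum of $(\mu_j-U_j)_+$ over all record counts $0,\dots,t$. The $Z_j$ are independent. From now on, $D$ is the returned set and $U$ is the index vector in the returned slot.

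*Lemma 4:* There is a universal $C_0$ such that, for $v>0$,
$$\mathbb P(Z_j\ge v)\le C_0(\epsilon/v)^4,\qquad \mathbb P(Z_j\le v)\ge c\min\{1,v/\epsilon\}^3.\tag{5}$$
Furthermore,
$$\mathbb E\,|\{j\in D:U_j>\mu_j\}|\le CT/\theta^2,\qquad \mathbb E\sum_{j\in D}(U_j-\mu_j)_+\le CT\epsilon,\tag{6}$$
$$\mathbb E\,\Delta(y[D])\le\Delta(y)+CT\epsilon.\tag{7}$$

*Proof:* Sums over $s$ range over powers of two. We use $\sum_s(as)^pe^{-as}\le C$, valid for all $a>0$ and $p\in\{1/2,1,2\}$.

For $v\ge2\epsilon_j$, Hoeffding's inequality gives
$$\mathbb P(Z_j\ge v\mid\epsilon_j)\le\sum_s(\epsilon_j^2s)^2e^{-sv^2/2}\le C_0(\epsilon_j/v)^4.$$
Taking $C_0\ge16$ extends the final bound to all $v>0$. The first part of (5) follows. The second follows by restricting to the event $\epsilon_j\le(2C_0)^{-1/4}v$.

Channel $j$ is selected at most once with no record, and then $U_j>\mu_j$ requires $\epsilon_j<1$. It is selected at most $s$ times with an index based on $s$ records. Given $\epsilon_j$, its expected number of selections with $U_j>\mu_j$ is therefore at most
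$$\mathbf 1\{\epsilon_j<1\}+\sum_{s\le\epsilon_j^{-2}}s+\sum_sse^{-2s\epsilon_j^2}\le C\epsilon_j^{-2}.$$
Hoeffding's inequality also gives $\mathbb E[(\hat\mu_{j,s}-\mu_j-\epsilon_j)_+\mid\epsilon_j]\le s^{-1/2}e^{-2s\epsilon_j^2}$. So the expected sum of $(U_j-\mu_j)_+$ over the selections of $j$ is at most
$$\mathbf 1\{\epsilon_j<1\}+\sum_s\sqrt{s\log_+(1/(\epsilon_j^2s))}+\sum_s\sqrt s\,e^{-2s\epsilon_j^2}\le C\epsilon_j^{-1}.$$
We have $\mathbb E\epsilon_j^{-2}=3\epsilon^{-2}$ and $N/(t\epsilon^2)=T/\theta^2$. Summing over $j$ and dividing by $t$ proves (6).

A scout moves from some $i\in A\setminus D$ to some $j\in D$. Since $U_i\le U_j$, it loses at most $Z_i+(U_j-\mu_j)_+$. Now (7) follows from (6), $\mathbb EZ_i\le C\epsilon$ and $K\le75T$. ∎

Scouting can miss a channel that should carry a large class. The next lemma repairs this by recoloring, at a cost governed by $T$ instead of $M$.

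*Lemma 5:* Fix an allocation with classes $I_j$, a level $u$, and $H\ge(2C_0)^{1/4}\epsilon$, none depending on the run. Let $J$ be the set of occupied channels with $\mu_j>u+H$, and suppose $|J|\le75T$. Using auxiliary randomness, one can rearrange the SUs on $J$ and define $\Lambda_1\ge0$ with $\mathbb E\Lambda_1\le CT\epsilon$, so that:

(a) Each of these SUs is either *displaced* or placed on a channel $j\in J$ with $Z_j<\mu_j-u$. The placed SUs form an allocation.

(b) Each class either stays unchanged and alone on its channel, or contains a displaced SU.

(c) At most $\Lambda_1/H$ SUs are displaced. If each is credited with reward $u$, the total loss of reward is at most $\Lambda_1$.

*Proof:* Call $\lambda_j=\mu_j-u$ the *height* of $j\in J$. Put $q(v)=C_0(\epsilon/v)^4$ and $q_j=q(\lambda_j)\le1/2$. Call $j$ *lost* if $Z_j\ge\lambda_j$, which has probability at most $q_j$. Using independent coins, mark some of the channels that are not lost as *hosts*, so that $j$ is a host with probability exactly $q_j$. The statuses of different channels are independent.

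Evict the classes on lost channels and on hosts, and displace one SU from each evicted class. Assign $Q_1,Q_2,\dots$ to the hosts in order of decreasing height. Put every other evicted SU on the first host whose set contains it, and displace it if there is none. This gives (a) and (b).

For $v\ge0$, let $L(v)$ count the evicted SUs that started above height $v$ and are not placed above height $v$. For $v\le H$, this is the number of displaced SUs. Hence $\Lambda_1=\int_0^\infty L(v)\,dv$ satisfies (c).

Fix $v\ge H$, and let all sums and products run over the $j\in J$ with $\lambda_j>v$. Let $a$ be the number of hosts among them, and let $\bar a=\sum q_j$. Then
$$L(v)\le\sum\mathbf 1\{I_j\text{ is evicted}\}\,\big(1+|I_j\setminus Q_{\le a}|\big).$$
Let $a_{-j}\le a$ count the hosts other than $j$. It is independent of the status of $j$, and it equals $a$ when $j$ is not a host, an event of probability at least $1/2$. Thus $\mathbb E|I_j\setminus Q_{\le a_{-j}}|\le2\,\mathbb E|I_j\setminus Q_{\le a}|$. Eviction has probability at most $2q_j$, so
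$$\mathbb EL(v)\le150\,Tq(v)+4\,\mathbb E\sum q_j|I_j\setminus Q_{\le a}|.$$

For $p>0$, at most $\bar a/p$ of these classes have $q_j>p$. Applying Lemma 2 to their union and integrating over $p$ gives
$$\sum q_j|I_j\setminus Q_{\le a}|\le T\int_0^{q(v)}\log_2\Big(2+\frac{8\bar a}{p(a+1)}\Big)dp.$$
Also,
$$\mathbb E\frac{\bar a}{a+1}=\bar a\int_0^1\prod(1-q_js)\,ds\le\bar a\int_0^1e^{-\bar as}ds\le1.$$
Jensen's inequality now gives $\mathbb EL(v)\le CT\sqrt{q(v)}\le CT(\epsilon/v)^2$. Therefore $\mathbb E\Lambda_1\le CT\epsilon^2/H\le CT\epsilon$. ∎

Let $\kappa(\gamma)$ be the largest support size of an allocation with gap at most $\gamma$, and let $\bar\kappa(\gamma)=\min\{\kappa(\gamma),75T\}$. The next lemma shows that a run with enough scouts finds a good allocation, and that this allocation supplies enough scouts for the next stage.

*Lemma 6:* Let $\gamma=\theta T\epsilon$, and suppose $K\ge\bar\kappa(6\gamma)$. With probability at least $1-C/\theta$, some allocation supported in $D$ has gap at most $\theta\gamma$ and occupies at least $\bar\kappa(\gamma)$ channels.

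*Proof:* By enlarging $C$, we may assume that $\theta$ exceeds any given universal constant. Label the channels so that $\mu_1\ge\dots\ge\mu_N$. Define
$$\omega=\min_{i\in D}U_i,\qquad F(u)=\sum_{i\le K}(u-\mu_i)_+,\qquad \Lambda_0=\sum_{j\le K}Z_j+\sum_{i\in D}(U_i-\mu_i)_+ .$$
In each of the two cases below, we apply Lemma 5 once, with $H\ge\theta\epsilon/75$. By Lemmas 4 and 5 and Markov's inequality, with probability at least $1-C/\theta$,
$$\Lambda_0\le\gamma,\qquad\Lambda_1<\gamma,\qquad|\{i\in D:U_i>\mu_i\}|\le T.\tag{8}$$
We work on this event.

Let $u$ satisfy $F(u)\ge\gamma$. We have $F(\omega)\le\sum_{i\in D}(\omega-\mu_i)_+\le\gamma$, and $F$ increases strictly where it is positive. Hence $\omega\le u$, and
$$j\notin D\ \Longrightarrow\ Z_j\ge\mu_j-\omega\ge\mu_j-u.\tag{9}$$
In particular, Lemma 5 places SUs only on channels of $D$.

Pair each $i\in D$ with $i>K$ with a different $j\le K$ outside $D$. Then $0\le\mu_j-\mu_i\le Z_j+(U_i-\mu_i)_+$, so
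$$\sum_{i\in D}(u-\mu_i)_+\le F(u)+\gamma.\tag{10}$$

*Case 1: $K\ge\kappa(6\gamma)$.* Take $x$ with gap at most $\gamma$ and support size $k=\kappa(\gamma)\le K$. Sorting its classes does not increase the gap, so we may assume that its support is $\{1,\dots,k\}$. Choose $u$ with $F(u)=\gamma$, and apply Lemma 5 with $H=\gamma/(K-k+1)$. At most $K-k$ SUs are displaced.

Suppose that $m$ classes remain on channels outside $D$. These channels have means at most $u+H$. The set $D$ has at least $K-k+m$ channels outside the support of $x$. Put the displaced SUs, and one SU from each of the $m$ classes, on such channels, one SU per channel. By Lemma 5(b), at least $k$ channels of $D$ are now occupied.

Continue to move SUs from outside $D$ to vacant channels of $D$, one per channel, until no such SU or no such channel remains. This takes at most $K-k$ further moves.

First credit every SU moved to a vacant channel with reward $u$. The rearrangement of Lemma 5 loses at most $\gamma$. By (9), the $m$ chosen SUs lose at most $\sum_{j\le k}Z_j\le\gamma$. The further moves lose at most $(K-k)H\le\gamma$. By (10), replacing the credits with the true means loses at most $2\gamma$.

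The final allocation thus has gap at most $6\gamma$. If it had an SU outside $D$, then $D$ would be full, and the support size would exceed $K\ge\kappa(6\gamma)$. This is impossible. The allocation is therefore supported in $D$, and it occupies at least $k$ channels.

*Case 2: $K<\kappa(6\gamma)$.* Then $K=75T$. Take $x$ with gap at most $6\gamma$ and support $\{1,\dots,k\}$, where $k>K$.

We first show that many channels have nearly equal means. Remove one SU from each of the classes $66T+1,\dots,K$. By Lemma 3 and summation by parts, the other SUs of $x$ can be placed on the first $64T$ channels without loss. The removed SUs fit on the next $2T\ge\chi$ channels. This gains at least $F(\mu_{66T})$, so $F(\mu_{66T})\le6\gamma$. Choose $u$ with $F(u)=6\gamma$. Then $u\ge\mu_{66T}$.

Return to $x$, and apply Lemma 5 with $H=\gamma/T$. Here $|J|<66T$, and fewer than $T$ SUs are displaced. Call a channel *low* if its mean is at most $u+H$. Call an SU *free* if it is displaced or if $x$ puts it on a low channel.

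Set $v_0=\max\{\omega,u-7H\}$. At most $T$ channels of $D$ have mean below $v_0$. This follows from (8) if $v_0=\omega$, and from (10) otherwise. Hence $D$ contains at least $8T$ low channels with mean at least $v_0$. Assign $Q_1,\dots,Q_{8T}$ to the best $8T$ of them, in order of decreasing mean. Put each free SU on the first one whose set contains it. By Lemma 2, all free SUs are placed.

The displaced SUs lose at most $7HT=7\gamma$ relative to their credit $u$. To bound the loss of the other free SUs, list all low channels as $j_1,j_2,\dots$ by decreasing mean, and define
$$\Xi(\delta)=\max_m\frac{m}{1+|\{i\le m:Z_{j_i}\le\delta\}|}.$$
Let $v>v_0$, and suppose that $m$ low channels have mean above $v$. By (9), those with $Z_j\le v-v_0$ belong to $D$. The SUs that $x$ puts on the $m$ channels form an $m$-colorable set. By Lemma 2, at most $T\log_2(2+8\Xi(v-v_0))$ of them end on channels with mean at most $v$. Integrating over $v\in(v_0,u+H)$ bounds the loss by
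$$\Lambda_2=T\int_0^{8H}\log_2\big(2+8\Xi(\delta)\big)\,d\delta.$$

By (5), the events $\{Z_{j_i}\le\delta\}$ dominate independent trials with success probability $p=c\min\{1,\delta/\epsilon\}^3$. If $\tau_a$ is the time of the $a$-th success in these trials, then $\Xi(\delta)\le\sup_a\tau_a/a$. The averages $\tau_a/a$ form a nonnegative reversed martingale with mean $1/p$. Doob's maximal inequality gives $\mathbb P(\Xi(\delta)>s)\le1/(ps)$. Consequently,
$$\mathbb E\Lambda_2\le CT\int_0^{8H}\big(1+\log_+(\epsilon/\delta)\big)\,d\delta\le CT(H+\epsilon)\le C\gamma.$$

Finally we fill $D$. Suppose that $k_0$ classes on $J$ are unchanged. By Lemma 5(b), there are at least $k-k_0>K-k_0$ free SUs, and they occupy at most $K-k_0$ channels. So, as long as $D$ has a vacant channel, two free SUs share a low channel, and we move one of them to the vacant channel. By (10), these moves lose at most $KH+7\gamma=82\gamma$ in total.

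The resulting allocation has support $D$, and its gap is at most $(6+1+7+82)\gamma+\Lambda_2$. By Markov's inequality, this is at most $\theta\gamma$ outside a further event of probability $C/\theta$. ∎

### C. Summing over the stages

For $k<\ell$ we have $\rho_k\ge2$ and $\rho_{k+1}=\rho_k^{3/4}$. Hence $\eta_{k+1}\le2^{-5/32}\eta_k$, and
$$\sum_{k=1}^\ell\frac{\eta_{k-1}}{\rho_k}=\frac{2\Gamma}{\sqrt h}\sum_{k=0}^{\ell-1}\rho_k^{-1/8}\le\frac{2\Gamma}{\sqrt h}\sum_{i\ge0}2^{-(4/3)^i/8}\le\frac{C\Gamma}{\sqrt h}.\tag{11}$$

Define
$$E_k=V_{B_k}(|\nu_k-\mu|),\qquad g_k=V(\mu)-V_{B_k}(\mu)+2E_k.$$
Then $g_0\le2M\le\eta_0$. The choices of $z_k$ and $y_k$, and the inclusion $\operatorname{supp}z_k\subseteq B_k$, give
$$\Delta(z_k)\le g_{k-1},\qquad\Delta(y_k)\le g_{k-1}+\eta_{k-1},\qquad g_k\le g_{k-1}+2E_k.\tag{12}$$
For $k\ge1$, the samples defining $\nu_k$ are taken after $B_k$ is fixed. Lemma 1, applied conditionally, gives
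$$\mathbb EE_k^8\le C\Gamma^8/t_k^4\le C\eta_k^8/\rho_k.\tag{13}$$

Let $\gamma_k=\theta_k^2\sqrt{TN/t_k}$ be the value of $\gamma$ in stage $k$. Then $\theta_k\gamma_k\le\eta_k/2$ and $\gamma_{k+1}\le\rho_k^{-1/48}\gamma_k$. Call stage $k$ *ready* if $|\operatorname{supp}y_k|\ge\bar\kappa(6\gamma_k)$. Call it *successful* if all of the following hold:

- $\rho_k\ge6^{48}$;
- $E_k\le\eta_k/4$;
- some allocation supported in $B_k$ has gap at most $\eta_k/2$ and occupies at least $\bar\kappa(\gamma_k)$ channels.

Stage 1 is ready, because every allocation is then a candidate. If stage $k$ is successful, then $g_k\le\eta_k$, and the allocation in the third condition is a candidate in stage $k+1$. Since $6\gamma_{k+1}\le\gamma_k$, stage $k+1$ is ready.

Let $\sigma\le\ell$ be the first unsuccessful stage. In a ready stage, Lemma 6 applies to 24 conditionally independent runs. The third condition therefore fails with probability at most $(C/\theta_k)^{24}=C^{24}/\rho_k$. Together with (13), this gives
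$$\mathbb P(\sigma=k)\le C/\rho_k .$$
For $\rho_k<6^{48}$, this bound holds trivially after enlarging $C$.

For $k<\sigma$ we have $g_k\le\eta_k$. For $k\ge\sigma$, (12) and the geometric decay of $\eta_i$ give
$$g_k\le\eta_{\sigma-1}+2\sum_{i=\sigma}^kE_i\le C\eta_{\sigma-1}+2\sum_{i=1}^\ell E_i\mathbf 1\{E_i>\eta_i\}.$$
By (13), $\mathbb E[E_i\mathbf 1\{E_i>\eta_i\}]\le C\eta_i/\rho_i$. Using (11), we obtain
$$\mathbb Eg_k\le\eta_k+C\sum_{i=1}^\ell\eta_{i-1}/\rho_i\le\eta_k+C\Gamma/\sqrt h\le C\eta_k .$$

Stage $k$ consists of 49 blocks of $t_k\le2h/\rho_k$ slots. The returned slot of a scouting run is uniform, so (7) bounds the expected average gap of the run as well as that of its block in step 3. In stage $k$ we also have $T\epsilon\le\eta_k$. By (12), every block thus has expected average gap at most $C\eta_{k-1}$. The total is at most $Ch\sum_k\eta_{k-1}/\rho_k\le C\Gamma\sqrt h$, by (11). ∎

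## Appendix C: Proof of Theorem 1

A period lasts at least $h$ slots, so only periods with $h\le2n$ begin by slot $n$. Gaps are nonnegative, so we may count these periods in full.

Consider a period with $h\ge N^2$. Each archive size is zero or a power of two below $2d$. All screening up to and including this period thus takes at most $2Nd\le2\sqrt h$ slots.

Let $\mathcal G_h$ be the event that every archive mean computed by the end of step 2 is within $b(s)$ of its true value, where $s$ is its sample size. Hoeffding's inequality gives $\mathbb P(\mathcal G_h^c)\le4Nd\,h^{-4}\le4h^{-7/2}$. The period lasts at most $CNh\le Ch^{3/2}$ slots. Hence all periods in which $\mathcal G_h$ fails together contribute at most $CM$ to the regret.

On $\mathcal G_h$, we have $\mu\le\bar\mu$, and $\bar\mu_j\le\mu_j+2b(s_j)$ whenever $s_j\ge1$. A plausible $z$ whose least sampled channel has $s\ge1$ samples therefore satisfies
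$$\Delta(z)\le\beta+2Mb(s).\tag{14}$$
After step 2, the following hold on $\mathcal G_h$.

1. Every plausible allocation has gap at most $2\beta$, by (14).
2. A maximizer of $\langle\cdot,\bar\mu\rangle$ is plausible, so its channels have at least $d$ samples. Hence $V(\mu)\le V(\bar\mu)\le V(\mu)+\beta$. Every optimal allocation is therefore plausible, and $V_{\mathcal L}(\mu)=V(\mu)$.
3. For $y$ supported in $\mathcal L$, the quantity $V(\bar\mu)-\langle y,\bar\mu\rangle$ is within $\beta$ of $\Delta(y)$.

It follows that step 3 has no regret on $\mathcal G_h$. In step 4, a replaced request has gap above $2N\beta$, while its replacements have total gap at most $2N\beta$. Replacement thus never increases the sum of the gaps. Moreover, every allocation actually played in step 4 has gap at most $4N\beta$.

*Proof of (i):* The event $\mathcal G_h$ is determined before step 4. The observations passed to Algorithm 2 are fresh and have the correct joint law. Also, $\Gamma$ is nondecreasing in the number of channels. By Proposition 2, step 4 costs at most $C\Gamma\sqrt h$ in expectation on $\mathcal G_h$, and the same bound holds for periods with $h<N^2$. Therefore
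$$R(n,\psi^{\rm SCA})\le C\Gamma\sum_{h\le2n}\sqrt h+2M\sqrt{2n}+CM\le C\Gamma\sqrt n,$$
where $h$ ranges over powers of two.

*Proof of (ii):* Since $\beta\to0$ as $h\to\infty$, all but finitely many periods have $h\ge N^2$ and $4N\beta<\Delta_{\min}$. In these periods, steps 3 and 4 have no regret on $\mathcal G_h$. The other periods contribute a constant.

It remains to count screening on $\mathcal G_h$. Iterations with $s_j=0$ cost at most $MN$ in total. By (14), an iteration with $s_j=s\ge1$ has gap at most $4Mb(s)$. It therefore costs at most $4M\sqrt{2s\log(2n)}$, and it costs nothing unless $s\le32M^2\log(2n)/\Delta_{\min}^2$. Each pair $(j,s)$ occurs at most once over all periods. Summing over $j$ and over powers of two $s$ gives $CM^2N\log(2n)/\Delta_{\min}$.

*Proof of (iii):* There are $O(N\log n)$ screening iterations and $O(\log n)$ periods. Each run of Algorithm 2 has $O(\log\log n)$ stages, with one optimization instant per stage. This proves the first claim.

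Suppose that the optimal load vector is unique. Once $h\ge N^2$ and $2\beta<\Delta_{\min}$, it is the only plausible load vector after step 2 on $\mathcal G_h$. From then on, a period calls Algorithm 2 with probability at most $4h^{-7/2}$. The expected total number of stages is thus finite, which proves the second claim. ∎

## References

[1] Y. Zhang, W. P. Tay, K. H. Li, M. Esseghir, and D. Gaïti, "Learning temporal-spatial spectrum reuse," *IEEE Trans. Commun.*, vol. 64, no. 7, pp. 3092–3103, 2016.

[2] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, vol. 35, 1997.

[3] R. Combes, S. Magureanu, and A. Proutiere, "Minimal exploration in structured stochastic bandits," in *Proc. NIPS*, 2017.

[4] M. Lelarge, A. Proutiere, and M. S. Talebi, "Spectrum bandit optimization," in *Proc. IEEE ITW*, 2013; arXiv:1302.6974.

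[5] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," in *Proc. AISTATS*, 2015.

[6] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Regret in online combinatorial optimization," *Math. Oper. Res.*, vol. 39, 2014.

[7] J. Zimmert, H. Luo, and C.-Y. Wei, "Beating stochastic and adversarial semi-bandits optimally and simultaneously," in *Proc. ICML*, 2019.

[8] J. Kim, M. Vojnović, and M. Oh, "Oracle-efficient combinatorial semi-bandits," in *Proc. NeurIPS*, 2025; arXiv:2510.21431.

[9] B. Kveton, Z. Wen, A. Ashkan, and M. Valko, "Learning to act greedily: Polymatroid semi-bandits," arXiv:1405.7752, 2014.

[10] X. Wang, H. Xie, and J. C. S. Lui, "Multiple-play stochastic bandits with shareable finite-capacity arms," in *Proc. ICML*, 2022.

[11] K. Jansen, "The optimum cost chromatic partition problem," in *Proc. CIAC*, LNCS 1203, 1997.

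[12] M. O. Albertson and D. M. Berman, "The chromatic difference sequence of a graph," *J. Combin. Theory Ser. B*, vol. 29, 1980.

[13] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. COLT*, 2009.

[14] S. Bubeck, R. Munos, and G. Stoltz, "Pure exploration in multi-armed bandits problems," in *Proc. ALT*, 2009.

[15] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Ann. Statist.*, vol. 44, 2016.

[16] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, 1978.

[17] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[18] M. M. Halldórsson, G. Kortsarz, and H. Shachnai, "Sum coloring interval and $k$-claw free graphs with application to scheduling dependent jobs," *Algorithmica*, vol. 37, 2003.
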